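# A cycle criterion for the density of properly optimal elements in vector optimization with variable ordering structures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We characterize the variable ordering structures for which the properly optimal elements of every compact set are dense in its optimal elements. Properness refers to a uniform Henig dilation. The ordering map is locally Lipschitz, and its cones are solid and have bounded bases. In any normed space, density is equivalent to the absence of certain convergent chains. On a convex domain, it can hold for both nondominated and minimal elements only if these notions coincide.

In finite dimensions we introduce a cycle index for ordering maps with a regular $C^1$ description. This class covers Bishop-Phelps cones for any norm and irredundantly described polyhedral cones. The index depends only on first-order data at one point. Density holds there if the index is negative and fails if it is positive. It survives all small $C^1$ perturbations exactly if the index is negative. For affine Euclidean Bishop-Phelps maps in dimension at least three, density on the whole domain is equivalent to a cocoercivity condition.

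**Key Words:** Vector optimization, variable ordering structure, proper efficiency, Arrow-Barankin-Blackwell theorem, Bishop-Phelps cone.

**Mathematics subject classifications (MSC 2020):** 90C29, 90C30, 90C48.

## 1 Introduction

Properly optimal elements have bounded trade-offs and can be described by scalarization. Restricting attention to them is justified if they approximate all optimal elements. For a fixed cone, the first result of this kind is due to Arrow, Barankin and Blackwell [1]. Versions for nonconvex sets were given by Henig [14], Borwein and Zhuang [3], Kasimbeyli and Mammadov [15], and García-Castaño and Melguizo-Padial [12]. See [6] for limitations in infinite dimensions.

In a variable ordering structure the cone depends on the point. This leads to the nondominated elements of Yu [18] and to the minimal elements studied by Chen and Yang [4]; see the monograph [7]. Eichfelder and Kasimbeyli [10] defined proper versions of both notions and characterized them by scalarization. Further notions and characterizations are given in [8, 17]. These results decide whether a given element is proper. We know of no published result that decides whether there are enough proper elements. The classical density proofs rely on transitivity, which is lost here, and the conclusion can fail even in the plane (Example 2.4).

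In this paper we determine the ordering maps for which density holds on all compact sets. We consider locally Lipschitz maps whose cones are solid and have bounded bases.

The main result, Theorem 4.2, concerns finite dimensional maps with a regular $C^1$ description. Fix a point and draw an arrow from a direction $e$ to a direction $f$ if both lie on a common supporting hyperplane of the cone, and moving the base point along $e$ loosens the corresponding inequality at $f$ to first order. An infinite path of arrows, in particular a cycle, destroys density of the properly nondominated elements. If there is no infinite path even after neutral arrows are admitted, density holds. For minimal elements the sign is reversed.

For Bishop-Phelps cones with a strictly convex norm, the criterion becomes a monotonicity condition. For polyhedral cones it detects Condorcet-type cycles running around the faces, and it also yields density for orderings that are not even locally transitive.

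Two further results go beyond this first-order criterion. On a convex domain, density can hold for one optimality notion only if it implies the other, and in the plane this condition is sufficient (Theorem 3.4). For affine Euclidean Bishop-Phelps maps in dimension at least three, we obtain an exact criterion which covers the degenerate case (Theorem 5.5).

We restrict ourselves to norm compact sets, so the fixed-cone theorems for weakly compact sets in [3, 12] are not contained in our results.

Section 2 fixes the notions. Section 3 reduces density to a property of chains and compares the two optimality notions. The cycle index is studied in Section 4 and evaluated in Section 5.

## 2 Preliminaries

Let $(Y,\|\cdot\|)$ be a real normed space with $\dim Y\ge2$ and closed unit ball $B$, and let $\Omega\subset Y$ be open and nonempty. For $\phi\in Y^*$, the set $C(\phi):=\{d\mid \|d\|\le\phi(d)\}$ is a Bishop-Phelps (BP) cone.

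### 2.1 Variable ordering structure and optimality notions

The ordering map $\mathcal D\colon\Omega\to2^Y$ always satisfies the following assumptions.

**(A1)** Each $\mathcal D(y)$ is a closed convex cone with nonempty interior and is contained in some BP cone. The last condition means that it has a bounded base or, if $\dim Y<\infty$, that it is pointed.

**(A2)** Each point of $\Omega$ has a neighborhood $V$ and a constant $L$ such that
$$\operatorname{dist}(d,\mathcal D(z))\le L\|y-z\|\,\|d\|\quad\text{for all } y,z\in V,\ d\in\mathcal D(y).$$

For instance, both hold for the BP maps $\mathcal D(y)=C(\phi(y))$ of [9] if $\phi$ is locally Lipschitz and $\|\phi(y)\|_*>1$ on $\Omega$.

As in [10], we write
$$y\le_1z\iff z-y\in\mathcal D(y),\qquad y\le_2z\iff z-y\in\mathcal D(z).$$
For $i\in\{1,2\}$, the notation $y<_iz$ adds the requirement $y\ne z$, and $y\ll_iz$ means that $z-y$ lies in the interior of the respective cone. The relation $<_i^\varepsilon$ is the relation $<_i$ for the dilated cones
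$$\mathcal D^\varepsilon(y):=\{d\mid\operatorname{dist}(d,\mathcal D(y))\le\varepsilon\|d\|\}.$$

**Definition 2.1.** Let $\bar y\in A\subset\Omega$.

(a) $\bar y\in\operatorname{Opt}_i(A)$ if no $y\in A$ satisfies $y<_i\bar y$. Such elements are *nondominated* for $i=1$ and *minimal* for $i=2$.

(b) $\bar y\in\operatorname{Prop}_i(A)$ if, for some $\varepsilon>0$, no $y\in A$ satisfies $y<_i^\varepsilon\bar y$. Such elements are *properly* nondominated or minimal.

**Remark 2.2.** Let $A$ be compact.

(i) If $\dim Y<\infty$, then $\operatorname{Prop}_2(A)$ is the set of Henig, Benson and Borwein properly minimal elements of [10]. This follows from [10, Lemma 5.5] and the classical equivalences for a fixed cone [14].

(ii) In [10, Definition 5.1(a)], the enlargement of $\mathcal D(y)$ may depend on $y$ arbitrarily. As the cones are closed, every nondominated element satisfies that definition: take $\mathcal D^{\varepsilon(y)}(y)$ with $\varepsilon(y)$ small. To recover Henig's notion for constant cones, we use a single $\varepsilon$.

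(iii) For a BP map as above, $\operatorname{dist}(d,\mathcal D(y))$ is comparable to $\max\{0,\|d\|-\phi(y)(d)\}$, uniformly for $y\in A$. Hence $\bar y\in\operatorname{Prop}_1(A)$ if and only if $\bar y$ minimizes $y\mapsto\phi(y)(y-\bar y)+\alpha\|y-\bar y\|$ over $A$ for some $\alpha\in[0,1)$. The same holds for $\operatorname{Prop}_2(A)$ with $\phi(\bar y)$ in place of $\phi(y)$. These are the functionals $\zeta^\#_{\bar y}$ and $\xi^\#_{\bar y,\bar y}$ of [10].

**Definition 2.3.** The map $\mathcal D$ has the *density property* $(\mathrm D_i)$ *at* $\bar y\in\Omega$ if $\bar y\in\operatorname{cl}\operatorname{Prop}_i(A)$ for every compact $A\subset\Omega$ with $\bar y\in\operatorname{Opt}_i(A)$. It has $(\mathrm D_i)$ *on* $\Omega$ if this holds at every point.

**Example 2.4.** In $\mathbb R^2$ let $\mathcal D(y)=\{d\mid d_1\ge0,\ d_2\ge y_1d_1\}$ and $A=\{(t,t^2/2)\mid 0\le t\le1\}$. For $z\in A$ the set $z-\mathcal D(z)$ lies on or below the tangent at $z$, so all points of $A$ are minimal. The tangent direction belongs to $\mathcal D(z)$, so no point other than the origin is properly minimal.

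### 2.2 Local estimates

The function $\rho$ below is, up to signs, the Tammer-Weidner functional [13], used for variable cones in [4].

**Lemma 2.5.** *Let $\bar y\in\Omega$. There are a closed ball $V\subset\Omega$ around $\bar y$, $k\in Y$, $\tau\in Y^*$ and $L,\varepsilon_0>0$ such that the estimate in (A2) and the following hold for all $y,z\in V$.*

*(a) $k+B\subset\mathcal D(y)$.*

*(b) $\|d\|\le\tau(d)$ for all $d\in\mathcal D^{\varepsilon_0}(y)$.*

*(c) The function $\rho(y,d):=\max\{\lambda\mid d-\lambda k\in\mathcal D(y)\}$ satisfies*
$$|\rho(y,d)-\rho(y,d')|\le\|d-d'\|,\qquad|\rho(y,d)-\rho(z,d)|\le L\|y-z\|\,\|d\|.$$

*Proof.* (a) Choose $k$ with $k+2B\subset\mathcal D(\bar y)$. For small $V$, all points of $k+2B$ have distance at most $1$ from $\mathcal D(y)$. So every $\ell$ of norm one in the dual cone of $\mathcal D(y)$ satisfies $\ell(k)-2\ge-1$. The bipolar theorem gives (a).

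(b) Choose $\tau$ with $\tau\ge2\|\cdot\|$ on $\mathcal D(\bar y)$. For small $V$ and $\varepsilon_0$, each $d\in\mathcal D^{\varepsilon_0}(y)$ has distance at most $\|d\|/(\|\tau\|_*+2)$ from $\mathcal D(\bar y)$. Hence $\tau(d)-2\|d\|\ge-\|d\|$.

(c) By (a) and pointedness, $|\rho(y,d)|\le\|d\|$. Since $\rho(y,\cdot)$ is superadditive, the first estimate follows. For the second, apply (A2) to $d-\rho(y,d)k$, whose norm is at most $(1+\|k\|)\|d\|$, and enlarge $L$. □

The function $\rho(y,\cdot)$ is positively homogeneous, and $\rho(y,d+\lambda k)=\rho(y,d)+\lambda$. It is nonnegative exactly on $\mathcal D(y)$ and positive exactly on its interior. Consequently the graph of $\mathcal D$ is closed in $\Omega\times Y$, the relation $\le_i$ is closed in $\Omega\times\Omega$, and $\ll_i$ is open.

**Lemma 2.6.** *Let $y\in V$ satisfy $y\not\ll_i\bar y$ and $L(\|k\|+1)\|y-\bar y\|<1/2$. Let $c=\lambda(k+u)$ with $\lambda>0$, $\|u\|\le1/2$ and $y+c\in V$. Then $y+c\not\le_i\bar y$.*

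*Proof.* For $i=1$,
$$\rho(y+c,\bar y-y-c)\le\rho(y,\bar y-y)+L\|c\|\,\|\bar y-y\|-\lambda/2<0.$$
For $i=2$ the base point is $\bar y$ throughout, and the middle term is absent. □

## 3 Zeno chains

### 3.1 Characterizing the density property

**Definition 3.1.** A *Zeno chain* for $\le_i$ at $\bar y$ is a sequence $y_n\to\bar y$ in $\Omega$ such that $y_n<_iy_{n+1}$ and $y_n\not\le_i\bar y$ for all $n$.

Conditions on the limits of monotone sequences are familiar from variational principles; see for instance the limiting monotonicity in [2]. The next theorem shows that Zeno chains are the only obstruction to density. Step 2 of its proof is modeled on the deformation of causal curves into timelike ones for Lipschitz Lorentzian metrics [5].

**Theorem 3.2.** *The property $(\mathrm D_i)$ holds at $\bar y$ if and only if there is no Zeno chain for $\le_i$ at $\bar y$.*

*If it fails, there is a compact set $A$ such that $\bar y$ is an isolated point of $\operatorname{Opt}_i(A)$ and $\bar y\notin\operatorname{Prop}_i(A)$. If $\dim Y<\infty$, this set can be chosen starshaped and equal to the closure of its interior.*

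*Proof.* We omit the index $i$, assume $\bar y=0$ and use the data of Lemma 2.5.

Let $(y_n)$ be a Zeno chain. After dropping initial terms, it lies as close to $0$ as we wish. For $A:=\{y_n\mid n\ge1\}\cup\{0\}$ we have $0\in\operatorname{Opt}(A)\subset\{0,y_1\}$. Put $\eta_n:=\sup_{m\ge n}\|y_m\|$. The distance to a convex cone is sublinear, so
$$\operatorname{dist}(-y_n,\mathcal D(0))\le L\eta_n\sum_{m\ge n}\|y_{m+1}-y_m\|\le L\eta_n\tau(-y_n)=o(\|y_n\|).$$
By (A2), also $\operatorname{dist}(-y_n,\mathcal D(y_n))=o(\|y_n\|)$. Hence $0\notin\operatorname{Prop}(A)$.

If $\dim Y<\infty$, replace $A$ by $A+\{\lambda(k+u)\mid0\le\lambda\le r,\ \|u\|\le1/2\}$, where $r>0$ is small and all $\|y_n\|\le r/2$. This compact set is a union of convex bodies containing $rk$. None of the new points is optimal, and $0$ stays optimal by Lemma 2.6.

Conversely, let $A$ be compact and $0\in\operatorname{Opt}(A)\setminus\operatorname{cl}\operatorname{Prop}(A)$. We construct a Zeno chain.

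*Step 1: localization.* By compactness, the closed graph and the optimality of $0$,
$$y_n\in A,\quad y_n<^{\varepsilon_n}z_n,\quad z_n\to0,\quad\varepsilon_n\to0\quad\Longrightarrow\quad y_n\to0.\tag{1}$$
Put $h:=-\tau$. Choose $R\in(0,1]$ with $2RB\subset V$, $2LR\|k\|\le1$ and $RB\cap\operatorname{Prop}(A)=\emptyset$. By (1) there is $r\in(0,\min\{R,\varepsilon_0\})$ such that $y\in A$, $\|z\|\le r$ and $y<^rz$ imply $\|y\|\le R$ and $h(y)\le R$. Let
$$S:=\{y\in A\mid0<\|y\|\le h(y)\le R\}.$$
Take $z\in S\cup\{0\}$ with $h(z)\le r$, and $\varepsilon\in(0,r]$. As $z$ is not proper, some $y\in A$ satisfies $y<^\varepsilon z$. Lemma 2.5(b) gives
$$0<\|z-y\|\le h(y)-h(z),\quad\text{and hence } y\in S.\tag{2}$$
Taking $z=0$ and $\varepsilon\to0$, we obtain $\inf_Sh=0$ from (1).

*Step 2: deformation.* The set $U:=\{y\in\Omega\mid y\not\le0\}$ is open and contains the compact sets $S_t:=\{y\in S\mid h(y)\ge t\}$, $t>0$. So $\delta(t):=\min\{1,\operatorname{dist}(S_t,Y\setminus U)\}$ is positive and nondecreasing. Define
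$$\chi(t):=\frac1{2\|k\|}\int_0^t\delta(s)\,ds,\qquad\Pi y:=y-h(y)\chi(h(y))\,k\quad(y\in S).$$
The map $\Pi$ is continuous, and $\|\Pi y-y\|\le\frac12\min\{h(y),\delta(h(y))\}$. Thus $\Pi y\in U\cap V$ and $\|\Pi y\|\le2h(y)$. It follows that
$$y_n,z_n\in S,\quad\Pi y_n\le\Pi z_n,\quad h(z_n)\to0\quad\Longrightarrow\quad h(y_n)\to0,\tag{3}$$
since otherwise a cluster point $y\in S$ would satisfy $\Pi y\le0$.

We claim that for every $z\in S$ with $h(z)\le r$ there is $y\in S$ with
$$h(y)>h(z)\quad\text{and}\quad\Pi y\ll\Pi z.\tag{4}$$
Put $s:=h(z)$, choose $y$ as in (2) with $\varepsilon<\chi(s)/2$, and put $t:=h(y)$. Then
$$\Pi z-\Pi y=z-y+(t\chi(t)-s\chi(s))k,\qquad t\chi(t)-s\chi(s)\ge\chi(t)(t-s).$$
Let $x:=y$ if $i=1$ and $x:=z$ if $i=2$. We have $\rho(x,z-y)\ge-\varepsilon\|z-y\|$ and $\|\Pi x-x\|\le R\chi(t)\|k\|$. By Lemma 2.5(c) and (2),
$$\rho(\Pi x,\Pi z-\Pi y)\ge\big(\chi(t)-\varepsilon-LR\|k\|\chi(t)\big)(t-s)>0.$$
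This proves the claim.

*Step 3: extraction.* Condition (4) is open in $z$, and the layers $\{z\in S\mid2^{-j-1}r\le h(z)\le2^{-j}r\}$, $j\ge0$, are compact. For each $j$ choose an inclusion-minimal finite set $F_j\subset S$ which contains a solution $y$ of (4) for every $z$ in the $j$-th layer.

Infinitely many $F_j$ are nonempty. By (3), only finitely many of them meet a given $S_t$. Hence $F:=\bigcup_jF_j$ is infinite, while each $F\cap S_t$ is finite.

To each $z\in F$ with $h(z)\le r$ assign a parent $y\in F$ satisfying (4). Passing to parents increases $h$, so it ends after finitely many steps in the finite set $\{y\in F\mid h(y)>r\}$. By (3), each element has finitely many children. König's lemma yields distinct $z_1,z_2,\ldots\in F$ such that $z_n$ is the parent of $z_{n+1}$. Then $h(z_n)\to0$, and $(\Pi z_n)$ is a Zeno chain. □

**Corollary 3.3.** *(i) If $\le_i$ is transitive on a neighborhood of $\bar y$, then $(\mathrm D_i)$ holds at $\bar y$.*

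*(ii) If there are $y_n\to\bar y$ with $y_n\ll_iy_{n+1}$ and $y_n\not\ll_i\bar y$ for all $n$, then $(\mathrm D_i)$ fails at $\bar y$.*

*(iii) Let $\gamma\colon[0,T]\to\Omega$ be a $C^1$ curve with $\gamma'(t)\in\mathcal D(\gamma(t))\setminus\{0\}$ for all $t$ and $\gamma(t)\not\le_i\gamma(T)$ for $t<T$. Then $(\mathrm D_i)$ fails at $\gamma(T)$.*

*Proof.* (i) The tail of a Zeno chain would satisfy $y_n\le_iy_m$ for all $m>n$, and thus $y_n\le_i\bar y$.

(ii) Choose $\lambda_n\downarrow0$ so small that $y_n+\lambda_nk\ll_iy_{n+1}+\lambda_{n+1}k$ for all $n$. By Lemma 2.6, a tail of $(y_n+\lambda_nk)$ is a Zeno chain.

(iii) The point $\gamma(T)$ is optimal in $A:=\gamma([0,T])$. For $t>0$ and $\varepsilon>0$ we have $\gamma(t')<_i^\varepsilon\gamma(t)$ if $t'<t$ is close to $t$. Hence $\operatorname{Prop}_i(A)\subset\{\gamma(0)\}$, and $\gamma(0)\ne\gamma(T)$. □

### 3.2 Nondominated versus minimal elements

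**Theorem 3.4.** *Let $\Omega$ be convex and $\{i,j\}=\{1,2\}$. If $(\mathrm D_i)$ holds on $\Omega$, then*
$$y\le_jz\ \Longrightarrow\ y\le_iz\qquad\text{for all }y,z\in\Omega,\tag{5}$$
*that is, $\operatorname{Opt}_i(A)\subset\operatorname{Opt}_j(A)$ for all $A\subset\Omega$. In particular, $(\mathrm D_1)$ and $(\mathrm D_2)$ can both hold on $\Omega$ only if $\le_1$ and $\le_2$ coincide. If $\dim Y=2$, then (5) is also sufficient for $(\mathrm D_i)$ on $\Omega$.*

*Proof.* Let $i=2$ and suppose that (5) fails for $y,z$. After moving $z$ slightly, $e:=z-y$ lies in $\operatorname{int}\mathcal D(y)$ but not in $\mathcal D(z)$. Let $\bar y=y+t_0e$ be the first point of the segment from $y$ to $z$ with $e\notin\operatorname{int}\mathcal D(\bar y)$. Corollary 3.3(ii) applies to $y_n:=\bar y-(t_0/n)e$.

Let $i=1$ and suppose that (5) fails for $y,z$. After moving $y$ slightly, $e:=z-y$ lies in $\operatorname{int}\mathcal D(z)$ but not in $\mathcal D(y)$. Let $\hat y$ be the last point of the segment with $e\notin\operatorname{int}\mathcal D(\hat y)$, and use Lemma 2.5 at $\hat y$. Then $\rho(\hat y,e)=0$ and $\rho(\hat y+te,e)>0$ for small $t>0$. On a short interval $[0,T]$, solve the scalar initial value problem
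$$g'(t)=-\rho(\gamma(t),e),\qquad g(0)=0,\qquad\text{where }\gamma(t):=\hat y+te+g(t)k.$$
Then $\rho(\gamma(t),\gamma'(t))=0$. Moreover $\gamma'(t)\ne0$, because $e$ is not a multiple of $k$.

With $c:=L\|k\|\|e\|$ we have $g'(0)=0$ and $g'<c|g|$ on $(0,T]$. If $g$ were convex, then $g\ge0$, and $\exp(-ct)g(t)$ would decrease strictly from $0$. This is impossible. As $g'$ is Lipschitz, there is therefore $t_1\in(0,T)$ at which $g''$ exists and is negative. For $t<t_1$ close to $t_1$,
$$\begin{aligned}\rho(\gamma(t),\gamma(t_1)-\gamma(t))&=g(t_1)-g(t)-(t_1-t)g'(t)\\&=\big(\tfrac12g''(t_1)+o(1)\big)(t_1-t)^2<0.\end{aligned}$$
By Corollary 3.3(iii), $(\mathrm D_1)$ fails at $\gamma(t_1)$.

Finally, let $\dim Y=2$ and assume (5). We show that $\le_i$ is transitive near each $\bar y$. Replacing $\mathcal D$ by $-\mathcal D$ reverses and interchanges the two relations, so we may assume $i=1$.

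Let $y_0<_1y_1<_1y_2$ be close to $\bar y$. Write $y_1-y_0=se$ and $y_2-y_1=tf$ with $\tau(e)=\tau(f)=1$. Since $y_1-sf\le_2y_1$, condition (5) gives $f\in\mathcal D(y_1-sf)$. By (A2), $\operatorname{dist}(f,\mathcal D(y_0))\le Ls\|e-f\|$.

Let $I$ be the interval $\mathcal D(y_0)\cap\{\tau=1\}$. Rescaling a nearest point of the cone shows that $\operatorname{dist}(f,I)\le c's\|e-f\|$, where $c':=L(1+\|\tau\|_*)$. As $e\in I$ and $f$ lies on the line through $I$, we get $\lambda e+(1-\lambda)f\in I$ for all $\lambda\in[c's,1]$. If $c'(s+t)\le1$, we may take $\lambda=s/(s+t)$, which gives $y_0\le_1y_2$. □

## 4 The cycle index

In this section $\dim Y<\infty$. We fix $\bar y\in\Omega$ and put $K:=\mathcal D(\bar y)$.

### 4.1 Definition and main theorem

A *$C^1$ description* of $\mathcal D$ near $\bar y$ is a representation
$$\mathcal D(y)=\{d\mid\ell_\theta(y)(d)\ge0\text{ for all }\theta\in\Theta\}.$$
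Here $\Theta$ is a compact metric space, $\ell_\theta(y)\in Y^*\setminus\{0\}$, and both $\ell_\theta(y)$ and its derivative in $y$ are continuous in $(\theta,y)$.

Conversely, such a family satisfies (A1) and (A2) near $\bar y$ whenever its cone at $\bar y$ is pointed and has an interior point $k$. Indeed, these two properties persist by compactness, and $d\in\mathcal D(y)$ implies $d+c\|y-z\|\|d\|k\in\mathcal D(z)$ for a suitable constant $c$.

We write
$$a_\theta:=\ell_\theta(\bar y),\qquad M_\theta:=\ell_\theta'(\bar y)\colon Y\to Y^*,\qquad\Theta(e):=\{\theta\mid a_\theta(e)=0\}.$$
The description is *regular* at $\bar y$ if at least one of the following holds.

**(R1)** $M_\theta$ does not depend on $\theta$.

**(R2)** For $e\in K\setminus\{0\}$ and $\theta\in\Theta(e)$, the functional $a_\theta$ is not a nonnegative combination of the $a_{\theta'}$ with $\theta'\in\Theta(e)\setminus\{\theta\}$.

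Condition (R1) holds for BP maps with $\phi\in C^1$ and any norm: take the dual unit ball as $\Theta$ and $\ell_\theta(y)=\phi(y)-\theta$. Condition (R2) holds for polyhedral cones without redundant inequalities at $\bar y$.

Fix $\tau\in Y^*$ that is positive on $K\setminus\{0\}$, and let $\Lambda:=\{e\in K\mid\tau(e)=1\}$.

**Definition 4.1.** Put $b^1_\theta(e,f):=(M_\theta e)(f)$ and $b^2_\theta(e,f):=-(M_\theta f)(e)$. For $e,f\in\Lambda$ let
$$\beta_i(e,f):=\max\{b^i_\theta(e,f)\mid\theta\in\Theta(e)\cap\Theta(f)\},\qquad\max\emptyset:=-\infty.$$
The *cycle index* is
$$\mu_i(\bar y):=\sup_{(e_n)\subset\Lambda}\ \inf_{n\ge1}\ \beta_i(e_n,e_{n+1}).$$

The function $\beta_i$ is upper semicontinuous and $\Lambda^{\mathbb N}$ is compact, so the supremum is attained. Constant sequences in $\partial K$ show that $\mu_i(\bar y)>-\infty$. Its sign does not depend on $\tau$.

If $\Theta$ is finite, periodic sequences give the same supremum. Indeed, every sequence has arbitrarily close members $e_n,e_{n'}$, $n<n'$, with $\Theta(e_n)=\Theta(e_{n'})$, and replacing $e_{n'}$ by $e_n$ closes a cycle.

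**Theorem 4.2.** *Let $\dim Y<\infty$, let $\mathcal D$ have a $C^1$ description near $\bar y$, and let $i\in\{1,2\}$.*

*(a) If $\mu_i(\bar y)<0$, then $(\mathrm D_i)$ holds at $\bar y$.*

*Suppose in addition that the description is regular at $\bar y$.*

*(b) If $\mu_i(\bar y)>0$, then $(\mathrm D_i)$ fails at $\bar y$.*

*(c) We have $\mu_i(\bar y)<0$ if and only if $(\mathrm D_i)$ holds at $\bar y$ for every ordering map with a $C^1$ description over $\Theta$ whose data $(\tilde a_\theta,\tilde M_\theta)$ are sufficiently close to $(a_\theta,M_\theta)$, uniformly in $\theta$.*

### 4.2 Proof of the main theorem

We take $V$, $k$ and $\tau$ from Lemma 2.5. Note that $\min_\theta a_\theta(k)>0$.

*Proof of (a).* Suppose that $(\mathrm D_i)$ fails. By Theorem 3.2 there is a Zeno chain $(y_n)$ in $V$. Its members are distinct, because $\tau(y_n)$ increases strictly.

For each $n$ the set $\{m>n\mid y_n\le_iy_m\}$ is nonempty. It is finite, since $y_n\not\le_i\bar y$ and $\le_i$ is closed. Jumping repeatedly to the largest element of this set and relabeling, we obtain a Zeno chain with
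$$y_n\not\le_iy_{n+2}\quad\text{for all }n.$$
Write $d_n:=y_{n+1}-y_n=t_ne_n$ with $\tau(e_n)=1$. Then $0<t_n\to0$ and $\|e_n\|\le1$.

Choose $\theta_n$ such that $\ell:=\ell_{\theta_n}$ satisfies $\ell(y_n)(d_n+d_{n+1})<0$ if $i=1$, and $\ell(y_{n+2})(d_n+d_{n+1})<0$ if $i=2$. These inequalities can be rewritten as
$$\begin{aligned}\ell(y_n)(d_n)+\ell(y_{n+1})(d_{n+1})&<(\ell(y_{n+1})-\ell(y_n))(d_{n+1})&&(i=1),\\ \ell(y_{n+1})(d_n)+\ell(y_{n+2})(d_{n+1})&<(\ell(y_{n+1})-\ell(y_{n+2}))(d_n)&&(i=2).\end{aligned}\tag{6}$$
In each case both summands on the left are nonnegative, and the right-hand side equals $t_nt_{n+1}(b^i_{\theta_n}(e_n,e_{n+1})+o(1))$. Dividing by $t_n$, by $t_{n+1}$ and by $t_nt_{n+1}$, respectively, yields
$$a_{\theta_n}(e_n)\to0,\qquad a_{\theta_n}(e_{n+1})\to0,\qquad\liminf_n b^i_{\theta_n}(e_n,e_{n+1})\ge0.$$
By a diagonal argument, there are $n_l\to\infty$ such that $(e_{n_l+m},\theta_{n_l+m})$ converges for every $m\ge1$, say to $(f_m,\vartheta_m)$. Then $f_m\in\Lambda$, $\vartheta_m\in\Theta(f_m)\cap\Theta(f_{m+1})$ and $b^i_{\vartheta_m}(f_m,f_{m+1})\ge0$. Hence $\mu_i(\bar y)\ge0$. □

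For (b) we realize each arrow on its own length scale. Put
$$N(e,\delta):=\{tu\mid0<t<\delta,\ \|u-e\|<\delta\}.$$

**Lemma 4.3.** *Let the description be regular, let $e,f\in\Lambda$ satisfy $\beta_i(e,f)>0$, and let $\delta>0$. Then there are $p\in N(e,\delta)$ and $\delta'>0$ such that*
$$\bar y-p\not\ll_i\bar y\qquad\text{and}\qquad\bar y-p\ll_i\bar y-p'\quad\text{for all }p'\in N(f,\delta').$$

*Proof.* Define
$$\begin{aligned}G_\theta(x,x')&:=\ell_\theta(\bar y-x)(x-x'),& q_\theta(x)&:=(M_\theta x)(x)&&\text{if }i=1,\\ G_\theta(x,x')&:=\ell_\theta(\bar y-x')(x-x'),& q_\theta(x)&:=0&&\text{if }i=2.\end{aligned}$$
For small $x,x'$ we have $\bar y-x\ll_i\bar y-x'$ if and only if $\min_\theta G_\theta(x,x')>0$. As $x\to0$, uniformly in $\theta$,
$$\begin{aligned}G_\theta(x,0)&=a_\theta(x)-q_\theta(x)+o(\|x\|^2),\\ \partial_{x'}G_\theta(x,0)f&=-a_\theta(f)+b^i_\theta(x,f)+o(\|x\|).\end{aligned}\tag{7}$$

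*Step 1: selecting inequalities.* Let $T:=\Theta(e)\cap\Theta(f)$. For a vector $w\in Y$ put
$$m_\theta(x):=\frac{q_\theta(x)-a_\theta(w)}{a_\theta(k)}.$$
We choose $w$ such that every maximizer $\theta$ of $m_\theta(e)$ over $T$ has $b^i_\theta(e,f)>0$.

Under (R1), take $w=0$. Under (R2), the map $\theta\mapsto a_\theta/a_\theta(k)$ is a homeomorphism of $T$ onto the set of extreme points of a compact convex set. By Straszewicz's theorem [16, Theorem 18.6], the exposed points are dense among these. So there are $\theta_0\in T$ and $w_0\in Y$ such that $b^i_{\theta_0}(e,f)>0$ and $\theta_0$ is the unique minimizer of $a_\theta(w_0)/a_\theta(k)$ over $T$. For $w=Rw_0$, the maximizers of $m_\theta(e)$ tend to $\theta_0$ as $R\to\infty$. Thus a large $R$ suffices.

By compactness of $T$, we can now fix $\eta>0$ so small that $v:=e+\eta f$ satisfies $\|v-e\|<\delta$ and
$$b^i_\theta(v,f)>0\quad\text{for every maximizer $\theta$ of $m_\theta(v)$ over }T.\tag{8}$$
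Note that $\Theta(v)=T$.

*Step 2: choosing $p$.* For $x=tv+t^2(w+\lambda k)$ with bounded $\lambda$ and $t\downarrow0$, (7) gives
$$t^{-2}G_\theta(x,0)=t^{-1}a_\theta(v)+a_\theta(k)(\lambda-m_\theta(v))+o(1),\tag{9}$$
uniformly in $\theta$ and $\lambda$. Let $\lambda_0>\max_\Theta|m_\theta(v)|$. For small $t$, the minimum of (9) over $\Theta$ is positive at $\lambda=\lambda_0$ and negative at $\lambda=-\lambda_0$. Hence there is $\lambda_t\in[-\lambda_0,\lambda_0]$ such that $p_t:=tv+t^2(w+\lambda_tk)$ satisfies $\min_\theta G_\theta(p_t,0)=0$.

We claim that, for all small $t$,
$$G_\theta(p_t,0)=0\quad\Longrightarrow\quad\partial_{x'}G_\theta(p_t,0)f>0.\tag{10}$$
Otherwise there are counterexamples $(t_l,\theta_l)$ with $t_l\to0$, $\theta_l\to\theta^*$ and $\lambda_{t_l}\to\lambda^*$. Applying (9) to $\theta\in T$ gives $\lambda^*\ge\max_Tm_\theta(v)$. Applying it to $\theta_l$ gives
$$0\le t_l^{-1}a_{\theta_l}(v)\longrightarrow a_{\theta^*}(k)(m_{\theta^*}(v)-\lambda^*).$$
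The limit is finite, so $\theta^*\in\Theta(v)=T$. The limit is then nonpositive, hence zero, and $\theta^*$ maximizes $m_\theta(v)$ over $T$. Moreover, $0\le\eta\,a_{\theta_l}(f)\le a_{\theta_l}(v)=o(t_l)$. By (7) and (8),
$$t_l^{-1}\partial_{x'}G_{\theta_l}(p_{t_l},0)f\longrightarrow b^i_{\theta^*}(v,f)>0,$$
a contradiction.

*Step 3: choosing $\delta'$.* Fix $t$ such that (10) holds and $p:=p_t\in N(e,\delta)$. Then $\bar y-p\not\ll_i\bar y$.

By (10), the compact set $\{\theta\mid G_\theta(p,0)=0\}$ has an open neighborhood $W$ in $\Theta$ such that $\partial_{x'}G_\theta(p,x')u>0$ for all $\theta\in W$, all small $x'$ and all $u$ near $f$. Since $G_\theta(p,0)\ge0$, integration gives $G_\theta(p,p')>0$ for $\theta\in W$ and $p'\in N(f,\delta')$, if $\delta'$ is small. On the compact set $\Theta\setminus W$ the values $G_\theta(p,0)$ are bounded away from zero. So the same inequality holds there after decreasing $\delta'$. □

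*Proof of (b).* Let $\beta_i(e_n,e_{n+1})>0$ for all $n$. Starting from a small $\delta_1$, apply Lemma 4.3 to $(e_n,e_{n+1},\delta_n)$ to obtain $p_n$ and $\delta_{n+1}\le\delta_n/2$. The points $y_n:=\bar y-p_n$ satisfy the assumptions of Corollary 3.3(ii). □

*Proof of (c).* Consider a sequence of descriptions with nonnegative indices whose data converge uniformly to $(a_\theta,M_\theta)$. By compactness, $\tau$ eventually defines uniformly bounded bases of their cones at $\bar y$, and we use these bases. For each description choose a sequence $(e_n,\theta_n)$ attaining its index. A diagonal limit of these sequences shows that $\mu_i(\bar y)\ge0$. Thus a negative index stays negative under small perturbations, and (a) applies.

Conversely, let $\mu_i(\bar y)\ge0$. For $\lambda>0$, the description
$$\tilde\ell_\theta(y):=\ell_\theta(y)+(-1)^{i+1}\lambda\,\tau(y-\bar y)\,\tau$$
is regular at $\bar y$ and has index $\mu_i(\bar y)+\lambda>0$. By (b), it violates $(\mathrm D_i)$ at $\bar y$. □

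## 5 Polyhedral and Bishop-Phelps cones

### 5.1 Evaluating the index

The first example shows that longer cycles are needed in the criterion and that transitivity is not necessary for density.

**Example 5.1.** In $\mathbb R^3$ let $\tau(d)=d_1+d_2+d_3$ and $c_1,c_2,c_3\in[0,2)$. Near $\bar y=0$ consider
$$\ell_j(y)(d)=d_j+c_jy_{j+1}d_{j+2}-\tau(y)\tau(d),\qquad j\in\mathbb Z/3\mathbb Z.$$
Then $K=\mathbb R^3_+$, (R2) holds, and $b^1_j(e,f)=c_je_{j+1}f_{j+2}-1$ on the simplex $\Lambda$.

If $b^1_j(e,f)\ge0$, then $c_j\ge1$, $e_{j+1}>1/2$ and $f_{j+2}>1/2$. Along a path with $\beta_1\ge0$, the position of the coordinate exceeding $1/2$ therefore advances by one in each step. So there are no cycles of length one or two, and an infinite path uses all three inequalities.

Hence $(\mathrm D_1)$ holds at $0$ if $\min_jc_j<1$. It fails if $\min_jc_j>1$, because the three unit vectors then form a cycle with $\beta_1>0$.

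For $c=(0,0,3/2)$, density holds at $0$ although $\le_1$ is not transitive on any neighborhood of $0$. Indeed, for small $t>0$, the points $y=(t,0,0)$ and $z=y+t(2t,1,-t^2)$ satisfy $0\le_1y\le_1z$ and $0\not\le_1z$.

**Corollary 5.2.** *Let $\dim Y<\infty$, let the norm be strictly convex, and let $\mathcal D(y)=C(\phi(y))$ with $\phi\in C^1$ and $\|\phi(y)\|_*>1$. Put $Q(e):=(\phi'(\bar y)e)(e)$. Then*
$$\mu_1(\bar y)=\max_{\Lambda\cap\partial K}Q,\qquad\mu_2(\bar y)=-\min_{\Lambda\cap\partial K}Q.$$
*Thus $(\mathrm D_2)$ holds at $\bar y$ if $Q>0$ on $\partial K\setminus\{0\}$, and fails if $Q$ takes a negative value there. The same is true for $(\mathrm D_1)$ with $-Q$.*

*Proof.* For $e,f\in\Lambda$, the set $\Theta(e)\cap\Theta(f)$ is nonempty if and only if $e+f\in\partial K$. In that case $\|e+f\|=\phi(\bar y)(e+f)\ge\|e\|+\|f\|$, so $e=f$. Only constant sequences contribute to the index, and Theorem 4.2 applies. □

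**Example 5.3.** Engau's ideal-symmetric cones [11], with the ideal point at the origin, are the Euclidean BP cones with $\phi(y)=y/(\gamma\min_jy_j)$ on $\operatorname{int}\mathbb R^m_+$. Let $0<\gamma<1$, and let $\bar y_j$ be the unique smallest coordinate of $\bar y$. For $e\in\partial K\setminus\{0\}$ we have $\langle\bar y,e\rangle=\gamma\bar y_j\|e\|$, and therefore
$$Q(e)=\frac{\|e\|\,(\|e\|-\gamma e_j)}{\gamma\bar y_j}>0.$$
At all such points, density holds for minimal elements and fails for nondominated elements.

**Example 5.4.** Strict convexity cannot be dropped from Corollary 5.2. Take $\mathbb R^3$ with the maximum norm, $\phi(y)=y$ and $\bar y=(1,1,-1)$, so that $Q$ is positive definite. The directions $e=(1,1,1)$ and $f=(1,-1,-1)$ lie in $K$, and $e+f\in\partial K$. Moreover, $b_\theta^2(e,f)=b_\theta^2(f,e)=1$ and $b_\theta^1(e,e)=3$. Hence both density properties fail at $\bar y$.

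### 5.2 Cocoercive and affine maps

A map $\phi$ with domain and values in a Hilbert space is *cocoercive* if, for some $\kappa>0$,
$$\langle\phi(y)-\phi(z),y-z\rangle\ge\kappa\|\phi(y)-\phi(z)\|^2\quad\text{for all }y,z.$$

**Theorem 5.5.** *Let $Y$ be a Hilbert space, and let $\mathcal D(y)=C(\phi(y))$ with $\|\phi(y)\|>1$ on $\Omega$.*

*(a) If $(-1)^i\phi$ is cocoercive, then $(\mathrm D_i)$ holds on $\Omega$.*

*(b) Let $Y=\mathbb R^m$ with $m\ge3$, $\phi(y)=My+b$ and $\Omega=\{y\mid\|\phi(y)\|>1\}\ne\emptyset$. Then $(\mathrm D_i)$ holds on $\Omega$ if and only if $(-1)^iM$ is cocoercive.*

*Proof.* (a) We show that $\le_i$ is locally transitive. Replacing $\phi$ by $-\phi$ if necessary, we may assume $i=2$. Let $y_0<_2y_1<_2y_2$, and write $y_1-y_0=se$ and $y_2-y_1=tf$ with unit vectors $e,f$ and $s,t>0$. For $\Delta:=\phi(y_2)-\phi(y_1)$,
$$\langle\Delta,e\rangle\ge\frac\kappa t\|\Delta\|^2-\|\Delta\|\,\|e-f\|\ge-\frac t{4\kappa}\|e-f\|^2.$$
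Consequently,
$$\langle\phi(y_2),y_2-y_0\rangle\ge s+t-\frac{st}{4\kappa}\|e-f\|^2.$$
On the other hand, $\|y_2-y_0\|^2=(s+t)^2-st\|e-f\|^2$ gives
$$\|y_2-y_0\|\le s+t-\frac{st}{2(s+t)}\|e-f\|^2.$$
Hence $y_0\le_2y_2$ whenever $s+t\le2\kappa$, and Corollary 3.3(i) applies.

(b) Let $S$ be the symmetric part of $(-1)^iM$. Cocoercivity means that $S$ is positive semidefinite and $\ker S\subset\ker M$. Suppose that it fails.

Let $E:=\phi(\mathbb R^m)$. For a unit vector $e$ with $M^\top e\ne0$, the set $H_e:=\{c\in E\mid\langle c,e\rangle=1\}$ is an affine space of dimension $\operatorname{rank}M-1$. Every $c\in H_e\setminus\{e\}$ has norm greater than one. So $c=\phi(\bar y)$ for some $\bar y\in\Omega$ with $e\in\partial\mathcal D(\bar y)$.

*Case 1: $S$ is not positive semidefinite.* Infinitely many unit vectors satisfy $\langle Se,e\rangle<0$. The equality $H_e=\{e\}$ forces $E$ to be a line through $e$, so it holds for at most two of them. Any other one gives a point $\bar y$ with $\mu_i(\bar y)>0$, by Corollary 5.2.

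*Case 2: $S$ is positive semidefinite, and some unit vector $e$ satisfies $Se=0\ne Me$.* Then $M^\top e=-Me$ and $\langle Me,e\rangle=0$. We first show that $e$ can be chosen such that some $c\in H_e$ lies outside $\operatorname{span}\{e,Me\}$.

The set $H_e$ is invariant under translation along $Me$. If it lies in that span, then $H_e=e+\mathbb R\,Me$, so $e\in E$ and $\operatorname{rank}M=2$. Since $m\ge3$, there is then $z\in\ker M\setminus\{0\}$. Semidefiniteness gives $Sz=0$ and $M^\top z=0$, so $\langle z,\cdot\rangle$ is constant on $E$. It is not constant on the unit vectors $(e+sz)/\|e+sz\|$, $s\in\mathbb R$, all of which lie in $\ker S\setminus\ker M$. One of them is outside $E$, and we use it in place of $e$.

Thus we may assume that $e$, $Me$ and $c=\phi(\bar y)\in H_e$ are linearly independent. Let $w$ be the orthogonal projection of $Me$ onto $\{e,c\}^\perp$, and put $\omega:=\|w\|^2>0$. Then $\langle Me,w\rangle=\omega=-\langle Mw,e\rangle$. Choose $\nu$ with $\langle e-c,\nu\rangle=-2\omega/5$, and define
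$$x(s):=se-s^2w+s^3\nu,\qquad g(d):=\|d\|-\langle c,d\rangle.$$
Note that $d\in\mathcal D(\bar y-x)$ if and only if $g(d)+\langle Mx,d\rangle\le0$. Using
$$g(e+u)=\langle e-c,u\rangle+\tfrac12\big(\|u\|^2-\langle e,u\rangle^2\big)+O(\|u\|^3)$$
and $Se=0$, we find for $s\downarrow0$ that
$$\begin{aligned}g(x(s))&=\tfrac1{10}\omega s^3+O(s^4),&\langle Mx(s),x(s)\rangle&=O(s^4),\\ g(x'(s))&=\tfrac45\omega s^2+O(s^3),&\langle Mx(s),x'(s)\rangle&=-\omega s^2+O(s^3).\end{aligned}$$
The first line gives $\bar y-x(s)\not\le_i\bar y$ for small $s>0$. The second gives $x'(s)\in\mathcal D(\bar y-x(s))$ for small $s\ge0$. Corollary 3.3(iii), applied to $\gamma(t)=\bar y-x(T-t)$ with small $T$, shows that $(\mathrm D_i)$ fails at $\bar y$. □

**Remark 5.6.** Both outcomes occur at index zero. Constant maps have both density properties. For a nonzero skew-symmetric $M$ the indices also vanish, but for $m\ge3$ neither property holds on $\Omega$. In this example $\le_1$ and $\le_2$ coincide. So the converse in Theorem 3.4 fails in these dimensions, while Theorem 3.4, applied on balls, shows that Theorem 5.5(b) does not extend to $m=2$.

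## 6 Conclusions

For variable ordering structures, density of the properly optimal elements is a real restriction on the preference model. Under (A1) and (A2) it is equivalent to the absence of Zeno chains. On convex domains it can hold only for an optimality notion that implies the other. For regular $C^1$ descriptions in finite dimensions, a nonzero cycle index decides it, and a negative index characterizes its persistence under perturbations.

At index zero the chain criterion remains exact. We have made it explicit on convex planar domains and for affine Euclidean BP maps. Cones with empty interior and sets that are only weakly compact are not treated here.
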